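# Shortcuts with few controllable edges and the worst-case speed-up of relaxation in Markov networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steering all $N$ states of a Markov network along an arbitrary trajectory takes at least $N-1$ controllable edges, and a cell or an experimenter usually has far fewer. We ask how quickly a few independently tunable edges can bring the whole network to a new steady state when the path is left free. Consider all networks with detailed balance, a given relaxation time, and a bounded fold change in their rates. We prove that the best exponential rate of approach that can be guaranteed over this class is exactly $\pi/2$ times that of a sudden quench. It is attained by modulating only the rates that had to change anyway, and no fixed number of extra edges improves it. For driven networks we find the exact worst-case factor as a function of an irreversibility angle, which is bounded by the cycle affinities. The factor falls from $\pi/2$ to $1$. We also show that every finite irreducible network, driven or not, admits exact arrival in a time of the order of Kemeny's constant at fixed fold change. This order is optimal when a single edge couples to every mode and the control current is bounded relative to the step.

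---

When a cell responds to a stress, a few transition rates change and a large network has to follow. Adding chaperones, for example, speeds up one binding reaction, while the client protein must redistribute over many conformations that the chaperone never touches. The simplest response is a quench, in which the rates jump to their new values and the network relaxes unaided.

Ilker *et al.* [1] developed a graphical theory for doing better. They showed that *global control*, where every state follows an arbitrary prescribed trajectory, needs controllable edges that span the network. With fewer edges they obtained *local control* of selected states, leaving the rest to their own dynamics. A question lies between these two cases. Suppose we have the few edges of local control, want every state to reach its new steady value, and do not care about the route. How much faster than a quench can this be done?

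Several lines of work come close. Finite-time connections between steady states are known for many low-dimensional systems [2], including time-optimal ones for a few modes sharing one control [3], and state constraints can force a positive minimal time [4]. Precooling [5], related Mpemba-type protocols [6], and timed gating of barriers [7] accelerate relaxation by emptying slow modes. Thermodynamic speed limits [8] bound durations by dissipation and activity, without regard to which edges are accessible. To our knowledge, none of these works determines the gain that survives when the network is arbitrarily large and the number of controls stays fixed.

We obtain two results. i) Exact arrival is always possible using only the rates that change, in a time controlled by Kemeny's constant. At bounded rates this constant grows with the size of the network. ii) Uniformly in size, the optimal worst-case gain over a quench is a pure number, which we calculate at every level of irreversibility. Under detailed balance it is $\pi/2$.

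Our tools have precedents. Superposing delayed steps is the idea of input shaping [9], and linear structure under single-edge control is known for steady states [10]. Sums of relaxation times enter the moment method of control theory [11], and Appendix A uses an infinite-finite range inequality of the kind studied in Ref. [12]. Entire functions are a standard route to lower bounds on control costs [13], and potential theory gives the convergence factors of matrix iterations [14].

*Outline:* Sec. I sets up the problem and treats exact arrival. Sec. II states the speed-up theorem and shows that its rate can be attained. Sec. III shows that the rate cannot be exceeded, using two idealized biochemical networks. Sec. IV lists limitations and open questions. The analytic estimates are proved in the Appendices.

## I. General theory of driving with few controllable edges

### A. Setting up the settling problem

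Consider the master equation $\partial_t p=\Omega p$ on $N$ states, where $\Omega_{ij}$ is the rate from $j$ to $i$ and each column sums to zero. A *switch* is a pair of irreducible rate matrices $\Omega^0$ (initial) and $\Omega$ (final) with the same allowed transitions. Their steady states are $\rho^0$ and $\rho$. If the rates that differ are $k_\alpha^0\to k_\alpha$, the *fold change* is

$$R=\prod_\alpha\max\left(k^0_\alpha/k_\alpha,\;k_\alpha/k^0_\alpha\right).$$

The controllable edges are those carrying a changed rate, together with any auxiliary edges we select. A *protocol* of duration $T$ assigns bounded, measurable, non-negative functions of time to the rates on these edges. The rates can be set independently, and there is no common cap on their size. The system starts at $p(0)=\rho^0$, and its error is

$$\mathcal E=\|p(T)-\rho\|_1 .$$

After time $T$ it evolves under $\Omega$, so the error cannot grow again.

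### B. Building protocols from delayed quenches

The master equation is bilinear in rates and probabilities, but it is linear in one-way fluxes and probabilities. Solutions can therefore be superposed, even with some negative weights. For a real signed measure $\mu$, let $\mu^+$ and $\mu^-$ denote the masses of its positive and negative parts.

**Superposition lemma:** Let $\mu$ be supported in $[0,T]$, with total mass $1$ and $\mu^+\ge 2R\mu^-$. Then there is a protocol with

$$p(T)-\rho=\int e^{t\Omega}(\rho^0-\rho)\,\mu(dt).\tag{1}$$

It varies only the changed rates, and keeps each within a factor $2R$ of its final value.

To prove this, let $q(t)$ be the quench solution, equal to $\rho^0$ for $t<0$ and to $e^{t\Omega}\rho^0$ for $t\geq0$. If transition $\alpha$ leaves state $i$, its flux $f_\alpha(t)$ is $k^0_\alpha\rho^0_i$ before the quench and $k_\alpha q_i(t)$ after it.

By the Markov chain tree theorem [15], $\rho_i$ is proportional to a sum over spanning trees directed toward $i$, each weighted by the product of its rates. No rate occurs twice in a product. This stays true after multiplying by $k_\alpha$, because such a tree has no transition leaving $i$. Comparing initial and final products term by term gives a constant $c>0$ such that every ratio $\rho_i^0/\rho_i$ and $k^0_\alpha\rho^0_i/(k_\alpha\rho_i)$ lies in $[c,cR]$. Normalization forces $c\le1$. Since $e^{t\Omega}$ preserves componentwise inequalities,

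$$\frac{q_i(t)}{\rho_i},\ \frac{f_\alpha(t)}{k_\alpha\rho_i}\in[c,cR]\qquad\text{for all }t.\tag{2}$$

Now define

$$p(t)=\int q(t-T+t')\,\mu(dt'),\qquad \widetilde k_\alpha(t)=\frac1{p_i(t)}\int f_\alpha(t-T+t')\,\mu(dt').\tag{3}$$

Integrating either ratio in Eq. (2) against $\mu$ gives a number between $c(\mu^+-R\mu^-)\geq c\mu^+/2$ and $cR\mu^+$. Hence $p_i>0$ and $1/(2R)\le\widetilde k_\alpha/k_\alpha\le2R$. By linearity in the fluxes, $p$ solves the master equation with rates $\widetilde k_\alpha$. It starts at $\rho^0$ and satisfies Eq. (1). ∎

### C. Exact arrival

Write the nonzero eigenvalues of $\Omega$ as $-\gamma_1,\dots,-\gamma_{N-1}$, and let $t_{ij}$ be the mean first-passage time from $i$ to $j$. Kemeny's constant is [16]

$$K=\sum_a\frac1{\gamma_a}=\sum_j\rho_j\,t_{ij},\tag{4}$$

where the last sum does not depend on $i$.

When one edge is controllable, let $\delta J(t)$ be its current minus the current that the final rates would produce at the same $p(t)$. Let $\delta J_0$ be its value in the initial steady state. A quench takes $\delta J$ from $\delta J_0$ to zero at once.

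**Exact arrival theorem:**

(a) Every switch has a protocol with $\mathcal E=0$ and $T=600K\ln(eR)$. It varies only the changed rates, within a factor $2R$ of their final values.

(b) Suppose that one edge is controllable and $\rho^0\ne\rho$. Suppose also that the edge couples to every mode, meaning that the $\gamma_a$ are distinct and each of their left eigenvectors differs across the edge. Then every protocol with $\mathcal E=0$ obeys

$$\int_0^T[\delta J(t)-\delta J_0]^2\,dt\ \ge\ 2K\,\delta J_0^2 .\tag{5}$$

The proof is in Appendix A. The protocol in (a) has the form of Eq. (3) with $\mu^+\le2$, so for one edge it satisfies $|\delta J-\delta J_0|\le2|\delta J_0|$. Under the hypotheses of (b), the shortest exact protocol of this amplitude thus lasts between $K/2$ and $600K\ln(eR)$. We have not optimized the constant $600$.

Part (a) needs no detailed balance, and it relies on the Markov structure. In a general linear system, a weakly damped oscillation makes $\sum_a1/\gamma_a$ tiny, yet a bounded force still needs a finite fraction of a period to stop it.

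If no state has an escape rate above $w$, Gershgorin's theorem gives $\mathrm{Re}(1/\gamma_a)\ge1/(2w)$, so $K\ge(N-1)/(2w)$. For large networks the practical question is therefore how fast the error can be made to decay.

## II. Speeding up relaxation in networks of any size

### A. Relaxation time and irreversibility angle

For a complex observable $f$, define

$$Q(f)=-\sum_{i,j}\bar f_i\,\Omega_{ij}\,\rho_jf_j .$$

This is the initial decay rate of its steady-state autocorrelation. Its real part is $\frac12\sum_{i\neq j}\Omega_{ij}\rho_j|f_i-f_j|^2$, and its imaginary part comes from the steady currents. For $0\le\varphi\le\pi/2$, we say that $\Omega$ belongs to the class $\mathcal C(\tau,\varphi)$ if every non-constant $f$ satisfies

$$\mathrm{Re}\,Q(f)\ge\mathrm{Var}_\rho(f)/\tau,\qquad|\arg Q(f)|\le\varphi .\tag{6}$$

The case $\varphi=0$ is detailed balance, and the smallest admissible $\tau$ is then the usual relaxation time. In general it is the relaxation time of the time-symmetrized dynamics.

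The angle has a thermodynamic bound. Suppose every transition has a reverse and every simple cycle has affinity at most $F$ in magnitude, in units of the thermal energy. The cross-correlation inequality of Ohga, Ito and Kolchinsky [17] then gives $|\mathrm{Im}\,Q|\le(F/2\pi)\,\mathrm{Re}\,Q$, so we may take

$$\varphi=\arctan(F/2\pi).\tag{7}$$

Put $\|x\|_\rho^2=\sum_i|x_i|^2/\rho_i$. Then $\|x\|_1\le\|x\|_\rho$, and Eq. (2) gives $\|\rho^0-\rho\|_\rho\le\sqrt R$. By Eq. (6), a quench has $\mathcal E\le\sqrt R\,e^{-T/\tau}$. A two-state system attains this exponent, so the worst-case rate of a quench is $1/\tau$ in every class.

### B. The speed-up factor

Define the region

$$W_\varphi=\{s\in\mathbb C:\ \mathrm{Re}\,s\ge1,\ |\arg s|\le\varphi\}.$$

Let $\omega(s)$ be the bounded continuous function on $\mathrm{Re}\,s\ge0$ that equals $0$ on the imaginary axis, equals $1$ on $W_\varphi$, and is harmonic in between. With $x=\mathrm{Re}\,s$, set

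$$\mathcal A(\varphi)=1/\partial_x\omega(0).$$

Appendix B shows that $\mathcal A$ is decreasing, with

$$\mathcal A(0)=\pi/2,\qquad\mathcal A(\pi/2)=1 .$$

At intermediate angles, with $\nu=\frac12-\frac\varphi\pi$,

$$\mathcal A(\varphi)=\frac{(\pi/2)\cosh^{2\nu}b}{\int_0^{\pi/2}(\cosh^2b-\sin^2x)^\nu\,dx},\tag{8}$$

where $b>0$ is the unique solution of

$$\int_0^b(\cosh^2b-\cosh^2y)^\nu\,dy=\tan\varphi\int_0^{\pi/2}(\cosh^2b-\sin^2x)^\nu\,dx .\tag{9}$$

For example, $\mathcal A(\pi/4)\approx1.015$.

Fix $R>1$ and a number of controllable edges $m\ge1$. Consider all switches, of any size $N$, that change at most $m$ edges, have fold change at most $R$, and have $\Omega\in\mathcal C(\tau,\varphi)$. For each one, take the infimum of the error over the choice of auxiliary edges (at most $m$ controllable edges in total) and over protocols of duration $T$. Let $\mathcal E_*(T)$ be the supremum of these optimal errors.

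**Speed-up theorem:** For every $\varphi\in[0,\pi/2]$, $R>1$ and $m\ge1$,

$$\lim_{T\to\infty}\ \frac\tau T\ln\frac1{\mathcal E_*(T)}=\mathcal A(\varphi).\tag{10}$$

This rate is attained without auxiliary edges, with each changed rate kept within a factor $2R$ of its final value.

Under detailed balance, the time that guarantees a small error $\epsilon$ thus drops from $\tau\ln(1/\epsilon)$ to $(2/\pi)\,\tau\ln(1/\epsilon)$ at leading order, and no further. By Eq. (7), bounded affinities always leave some guaranteed gain. With no restriction on driving, none remains.

### C. Reduction to two scalar estimates

From here on we set $\tau=1$. A hat denotes the Laplace transform, $\hat\mu(s)=\int e^{-st}\mu(dt)$. The following statements are proved in Appendices C and D.

**Filter lemma:** Fix $\varphi$. For large $T$ there is a real smooth density $\mu$ supported in $[0,T]$, of total mass $1$, such that $\mu^-\to0$ as $T\to\infty$ and

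$$\sup_{s\in W_\varphi}|\hat\mu(s)|\le e^{-[\mathcal A(\varphi)-o(1)]T}.$$

**Sampling lemma:** Fix $\varphi$ and a real number $h_0$ with $0<|h_0|\le1$. For large $T$ there are $n=\lceil7T^2\rceil$ points $s_a\in W_\varphi$, with $|s_a|\le T$, that have the following property. For every measurable signal $h:[0,T]\to[-1,1]$, the function

$$X(s)=h_0e^{-sT}+s\int_0^Te^{-s(T-t)}h(t)\,dt\tag{11}$$

satisfies $\max_a|X(s_a)|\ge e^{-[\mathcal A(\varphi)+o(1)]T}$, uniformly in $h$.

Here $X(s)$ is the final value of a mode that starts at $h_0$ and obeys $\dot y=s(h-y)$. The sampling lemma says that one bounded signal cannot empty many such modes too quickly.

The filter lemma gives half of the theorem. Equation (6) says that $-\Omega$, acting on zero-sum vectors with the norm $\|\cdot\|_\rho$, has its numerical range in $W_\varphi$. The Crouzeix–Palencia theorem [18] states that, for a matrix $M$ and an entire function $G$, the norm $\|G(M)\|$ is at most $1+\sqrt2$ times the maximum of $|G|$ on the numerical range of $M$. For large $T$ we have $\mu^+\ge2R\mu^-$, so Eq. (1) gives

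$$\mathcal E\le\|\hat\mu(-\Omega)(\rho^0-\rho)\|_\rho\le(1+\sqrt2)\sqrt R\;e^{-[\mathcal A(\varphi)-o(1)]T}.$$

The same $\mu$ serves every network in the class. It remains to exhibit networks on which no protocol does better.

## III. Limits of driving in biochemical networks

In both examples the switch changes one rate by a factor $R$. Whichever edges the controller selects, they touch at most $2m$ states.

### A. Chaperone model with many misfolded states

We use a stripped-down version of the chaperone system of Ref. [1], with a heterogeneous misfolded ensemble. An exposed conformation $0$ exchanges with a chaperone-bound state and with many buried conformations, or traps. The binding rate is switched from $R$ to $1$, and the unbinding rate is $1$.

Take the points $s_a\in[1,T]$ from the sampling lemma with $\varphi=0$. For each $a$ include $2m+1$ traps, each entered from state $0$ at rate $s_a/n'$ and left at rate $s_a$, where $n'=(2m+1)n$.

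The network is a star, so it obeys detailed balance. Every leaf $i$ returns to the center at a rate $c_i\ge1$, and hence

$$Q(f)=\sum_{i\neq0}\rho_ic_i|f_i-f_0|^2\ge\mathrm{Var}_\rho(f).$$

Thus $\Omega\in\mathcal C(1,0)$. The center has $\rho^0_0=1/(2+R)$ and $\rho_0=1/3$. Put $h(t)=p_0(t)-1/3$, whose initial value $h_0$ is nonzero and independent of $T$.

For each $a$, some trap $i$ with escape rate $s_a$ is untouched by controllable edges. Whatever the protocol, $y=n'(p_i-\rho_i)$ obeys $\dot y=s_a(h-y)$ with $y(0)=h_0$. Therefore

$$\mathcal E\ge\frac1{n'}\max_a|X(s_a)|\ge e^{-[\pi/2+o(1)]T}.$$

This proves the speed-up theorem for $\varphi=0$, using only $O(T^2)$ states.

### B. Enzyme model with many catalytic sites

Now let $\varphi>0$. We use an enzyme with many independently cycling sites and two inactive forms.

*Parameters.* Choose $0<\varphi'<\varphi''<\varphi$. Then choose $\kappa,\eta\in(0,1)$ and an integer $L\ge3$ such that

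$$\frac{\tan\varphi'}{1-\kappa}\le\tan\varphi'',\qquad\eta\le\sin(\varphi-\varphi''),\qquad\varphi''<\frac\pi2-\frac\pi L .$$

Only finitely many subspaces of $\mathbb C^{2m+1}$ are spanned by at most $2m$ vectors whose entries are $L$th roots of unity, and all of them are proper. Choose a real vector $v$ outside all of them, with $\|v\|_1=1$. None of these choices depends on $T$. Take the points $s_a$ from the sampling lemma for the angle $\varphi'$.

*The network.* Each site is an $L$-state ring with phase $\theta\in(2\pi/L)\mathbb Z$ modulo $2\pi$, and with forward and backward rates $k_\pm$. The mean of $e^{il\theta}$ decays at the complex rate

$$(k_++k_-)\left(1-\cos\frac{2\pi l}L\right)-i(k_+-k_-)\sin\frac{2\pi l}L .$$

Among $l=1,\dots,L-1$, the mode $l=1$ has the smallest real part and the largest absolute argument. Positive $k_\pm$ can give this mode any nonzero rate whose absolute argument is below $\pi/2-\pi/L$. For each $a$ we include $2m+1$ rings $\theta_{aj}$ whose $l=1$ rate is $s_a-\kappa$.

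Let $\mathcal B$ be the set of joint states of all the rings, and add two inactive states $+$ and $-$. Each state of $\mathcal B$ jumps to each inactive state at rate $\kappa/2$. State $\pm$ jumps to $\theta\in\mathcal B$ at rate

$$\frac{1\pm\eta\psi(\theta)}{|\mathcal B|},\qquad\psi=\frac1n\sum_{a,j}v_j\cos\theta_{aj}.$$

The rate from $-$ to $+$ is $1$, and the rate from $+$ to $-$ is switched from $R$ to $1$.

The final steady state is uniform on $\mathcal B$, with $\rho_\pm=\kappa/[2(1+\kappa)]$. The signal $h=p_+-p_-$ has the initial value

$$h_0=\frac{\kappa(1-R)}{(1+\kappa)(2+R)}\neq0 .$$

*Its class.* First set $\eta=0$. The mean-zero observables then have a $\rho$-orthogonal eigenbasis. It consists of the non-constant Fourier modes on $\mathcal B$, extended by zero, and two modes that are constant on $\mathcal B$, with rates $3$ and $1+\kappa$. All the rates lie in the convex set $W_{\varphi''}$, so $Q(f)/\mathrm{Var}_\rho(f)$ does too.

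Restoring $\eta$ leaves $\rho$ unchanged. For $f$ of mean zero and variance one, Cauchy–Schwarz bounds the change in $Q(f)$ by

$$\eta\,\rho_+|f_+-f_-|\,|\langle\psi f\rangle_{\mathcal B}|\le\eta\sqrt{2\rho_+}\sqrt{1+\kappa}\le\eta,$$

where the brackets denote the uniform average. Hence $\Omega\in\mathcal C\big(1/(1-\eta),\varphi\big)$.

*Its error.* By the choice of $v$, for each $a$ there are coefficients $c_j$ with $\sum_jc_jv_j=1$ such that

$$\ell_a=\sum_jc_je^{i\theta_{aj}}$$

vanishes at every state of $\mathcal B$ touched by a controllable edge. Only finitely many cases arise, so we can take $|\ell_a|\le C$ with $C$ independent of $T$. Set $\ell_a=0$ on the inactive states.

Since $\ell_a$ vanishes at both ends of every controllable edge, its mean $y_a=\sum_i\ell_a(i)p_i$ obeys

$$\dot y_a=-s_ay_a+\frac\eta{2n}h(t)$$

under every protocol. Its initial value is the steady one, so $y_a(T)=\eta X(s_a)/(2ns_a)$. The mean of $\ell_a$ under $\rho$ is zero, which gives

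$$\mathcal E\ge\frac\eta{2nTC}\max_a|X(s_a)|\ge e^{-[\mathcal A(\varphi')+o(1)]T}.$$

After rescaling time, the upper limit in Eq. (10) is at most $\mathcal A(\varphi')/(1-\eta)$. Let $\eta\to0$ and then $\varphi'\to\varphi$, using the continuity shown in Appendix B. This completes the proof of the speed-up theorem. ∎

Individual driven networks can do much better than this worst case. A single one-way ring of $N$ states with unit rates has $K=(N-1)/2$, while its slowest mode decays over a time of about $N^2/(2\pi^2)$. After a switch of one rate by a fixed factor, the exact arrival theorem brings it to its steady state in a number of turnovers that does not grow with $N$.

## IV. Concluding remarks

With a spanning set of edges whose rates are tunable in both directions, a network can be moved between steady states as fast as we like [1]. With any fixed number of edges, the gain that can be guaranteed over a quench is $\pi/2$ under detailed balance and smaller in driven networks. The obstruction is that many hidden modes must be served by one bounded signal.

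The speed-up theorem concerns the worst case and the leading exponent at small error. The protocols assume that the rates are known and can be tuned independently, so they need not be realizable when one concentration sets several rates. Equation (10) is sharp in the angle $\varphi$, but we have not shown that the guarantee obtained through Eq. (7) is sharp in the affinity $F$. That question remains open, as does the gain that survives uncertainty in the rates.

## Appendix A: Derivation of the exact arrival bounds

Let $\chi(s)=\prod_a(1+s/\gamma_a)$, and let $\mathcal V$ be the space of real solutions of $\chi(\partial_t)g=0$. Equivalently, $\hat g=P/\chi$ for a real polynomial $P$ of degree below $N-1$. By the Cayley–Hamilton theorem, every component of $e^{t\Omega}(\rho^0-\rho)$ lies in $\mathcal V$.

### 1. Upper bound

Put $S=2R$ and $T=600K\ln(eR)$. We claim that no $g\in\mathcal V$ satisfies $1\le g\le S$ on $[0,T]$.

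Given the claim, the uniform distance on $[0,T]$ from the constant $1$ to $\mathcal V$ exceeds $(S-1)/(S+1)$. The Hahn–Banach theorem then supplies a measure $\mu$ of mass $1$ that annihilates $\mathcal V$ and has $\mu^++\mu^-<(S+1)/(S-1)$. This means $\mu^+>S\mu^-$, and Eq. (1) gives $\mathcal E=0$.

To prove the claim, suppose such a $g$ exists.

**i) Bounds on $\chi$.** For $x=\mathrm{Re}\,s>0$,

$$\frac1s+\frac{\chi'(s)}{\chi(s)}=\int_0^\infty e^{-st}\,\mathrm{tr}\,e^{t\Omega}\,dt .\tag{A1}$$

Starting from $i$, the mean time spent at $i$ before reaching $j$ is $\rho_i(t_{ij}+t_{ji})$ [16]. Splitting paths at the first visit to $j$ gives

$$\int_0^\infty e^{-xt}(e^{t\Omega})_{ii}\,dt\le\rho_i(t_{ij}+t_{ji})+\int_0^\infty e^{-xt}(e^{t\Omega})_{ij}\,dt .$$

Sum over $i$ and average over $j$ with weights $\rho_j$. Since the trace is positive, Eq. (4) shows that the modulus of Eq. (A1) is at most $2K+1/x$. Consequently

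$$\mathrm{Re}\,\frac{\chi'(s)}{\chi(s)}\le2K+\frac1x,\qquad\chi(x)\le e^{2Kx}.\tag{A2}$$

The real polynomial $\chi$ has its roots in the left half-plane, so its coefficients are non-negative. Hence $|\chi(s)-1|\le e^{2K|s|}-1$, and

$$2-\sqrt e\le|\chi(s)|\le\sqrt e\qquad\text{for }|s|\le1/(4K).\tag{A3}$$

**ii) A bound on $g$ at all times.** Let $\sigma=1/(32K)$ and $Y(s)=\hat g(s)\chi(s)/\chi(2\sigma-s)$. On the line $s=\sigma+iy$ we have $|Y|=|\hat g|$, and Plancherel's theorem gives

$$\int_0^\infty t\,g^2e^{-2\sigma t}dt=-\frac1{2\pi}\mathrm{Re}\int\hat g'\,\overline{\hat g}\,dy=-\frac1{2\pi}\mathrm{Re}\int Y'\,\overline Y\,dy+\frac1\pi\int|\hat g|^2\,\mathrm{Re}\frac{\chi'}\chi\,dy .$$

The rational function $Y$ vanishes at infinity and has all its poles to the right of the line. It is therefore the two-sided transform of a function supported on $t<0$, so the term containing $Y$ is non-positive.

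By Eq. (A2), the mean of $t$ under the weight $g^2e^{-2\sigma t}$ is at most $68K$. As $T\ge136K$, at least half of the weight lies in $[0,T]$. Thus

$$\int_0^\infty g^2e^{-2\sigma t}dt\le S^2/\sigma .\tag{A4}$$

**iii) Continuation past the origin.** Equation (A4) gives $|\hat g|\le S/\sigma$ for $\mathrm{Re}\,s\ge2\sigma$. By the maximum principle, the same bound holds for $\hat g(s)\chi(s)/\chi(4\sigma-s)$ when $\mathrm{Re}\,s\le2\sigma$. On the disk $|s-2\sigma|\le6\sigma$, Eq. (A3) applies to both $s$ and $4\sigma-s$. So $\hat g$ is analytic on this disk, with $|\hat g|\le5S/\sigma$.

**iv) Contradiction.** Consider the probability density $\Gamma_l(t)=(2\sigma)^{l+1}t^le^{-2\sigma t}/l!$. Cauchy's estimate for $\hat g^{(l)}(2\sigma)$ gives

$$\int_0^\infty\Gamma_l\,g\,dt\le10S\,3^{-l}.$$

On the other hand, $\Gamma_l\le2\sigma4^le^{-3\sigma t/2}$. Using $g\ge1$ on $[0,T]$, Eq. (A4), and Cauchy–Schwarz,

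$$\int_0^\infty\Gamma_l\,g\,dt\ge1-\int_T^\infty\Gamma_l\,|g-1|\,dt\ge1-4S\,4^le^{-\sigma T/2}.$$

Take $l=\lceil\log_3(20S)\rceil$. The two bounds force $e^{\sigma T/2}\le8S\,4^l$, so

$$T\le64K(8.82+2.27\ln R)<600K\ln(eR).$$

This contradiction proves the claim. ∎

### 2. Lower bound

Let $\nabla$ be the incidence column of the controllable edge. Then $\partial_tp=\Omega p+\nabla\,\delta J$ and $\Omega\rho^0=-\nabla\,\delta J_0$. Put $f(t)=1-\delta J(T-t)/\delta J_0$.

Project the condition $p(T)=\rho$ on each left eigenvector, and divide by its nonzero overlap with $\nabla$. This gives $\int_0^Tf(t)e^{-\gamma_at}dt=1/\gamma_a$, and therefore

$$\int_0^Tfg\,dt=\int_0^\infty g\,dt\qquad\text{for all }g\in\mathcal V.$$

Choose $\hat g(s)=[1-\chi(-s)/\chi(s)]/s$, so that $\int g=\hat g(0)=2K$. Direct substitution gives $\hat g(s)\hat g(-s)=[\hat g(-s)-\hat g(s)]/s$. By Plancherel's theorem,

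$$\int_0^\infty g^2dt=\lim_{\Lambda\to\infty}\int_0^\infty g(t)\int_{-\Lambda}^{\Lambda}\frac{\sin yt}{\pi y}\,dy\,dt=2K .$$

Cauchy–Schwarz now yields $\int_0^Tf^2dt\ge2K$, which is Eq. (5). ∎

## Appendix B: Calculation of the speed-up factor

Let $\Phi$ map the strip $|\mathrm{Re}\,\zeta|<\pi/2$ conformally onto $\mathbb C\setminus(W_\varphi\cup-W_\varphi)$, with $\Phi(0)=0$ and $\Phi'(0)>0$. It commutes with reflection in both axes, so $\Phi(\pi/2)=1$. In the right half-plane outside $W_\varphi$ we have $\omega=(2/\pi)\,\mathrm{Re}\,\Phi^{-1}$, and hence $\mathcal A=(\pi/2)\Phi'(0)$.

For $\varphi=0$ the map is $\sin\zeta$, which gives $\mathcal A=\pi/2$. For $\varphi=\pi/2$ it is $2\zeta/\pi$, which gives $\mathcal A=1$.

Otherwise the image has four corners of interior angle $\pi(1+\nu)$, with preimages $\pm\pi/2\pm ib$. The Schwarz–Christoffel formula for a strip [19] gives

$$\Phi'(\zeta)=\Phi'(0)\left(1-\frac{\sin^2\zeta}{\cosh^2b}\right)^{\nu}.$$

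The conditions $\Phi(\pi/2)=1$ and $\Phi(\pi/2+ib)=1+i\tan\varphi$ yield Eqs. (8) and (9).

After division by $\sinh^{2\nu}b$, the left side of Eq. (9) strictly increases with $b$ and the right side decreases. So $b$ is unique and depends continuously on $\varphi$. Equation (8) also gives

$$1<\mathcal A\le\frac{\pi/2}{\int_0^{\pi/2}\cos^{2\nu}x\,dx},$$

so $\mathcal A$ is continuous on $(0,\pi/2]$. It is decreasing by the maximum principle and Hopf's lemma, since $W_\varphi$ grows with $\varphi$.

For every $\varphi$, the map $\Phi$ is odd, $\Phi'\ge\Phi'(0)$ on the imaginary axis, and $|\Phi'|$ is bounded below outside a bounded set. These facts give

$$\omega(s)=\mathrm{Re}\,s/\mathcal A+O(|s|^3),\qquad\partial_x\omega(iy)\le1/\mathcal A,\tag{B1}$$

and show that $\omega$ is uniformly continuous.

## Appendix C: Proof of the filter lemma

We construct $\mu$ on $[0,T+T^{2/3}]$, which does not affect the exponent. Constants $C$ are independent of $T$, and $x_-=\max(-x,0)$.

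Define $u(s)=-\mathcal A\,\omega(s)$ for $\mathrm{Re}\,s\ge0$ and $u(s)=-\mathrm{Re}\,s$ for $\mathrm{Re}\,s\le0$. This continuous function is harmonic away from $W_\varphi$ and the imaginary axis. On $W_\varphi$ it takes its minimum value $-\mathcal A$. Across the axis, $\partial_xu$ has a non-negative jump by Eq. (B1). Thus $u$ is subharmonic on $\mathbb C$. It also satisfies $u\le(\mathrm{Re}\,s)_-$.

We use Hörmander's theorem [20]: if $\Psi$ is subharmonic on $\mathbb C$ and $\int|g|^2e^{-\Psi}<\infty$, then $\bar\partial V=g$ has a solution with

$$\int|V|^2e^{-\Psi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\Psi},$$

where the integrals are with respect to area.

Take $\Psi(z)=2T[u(s)+\mathrm{Re}\,s]$ at $s=T^{-1/3}z$. By Eq. (B1), $|\Psi|\le C$ for $|z|\le2$. Let $\beta$ be a smooth cutoff equal to $1$ on $|z|\le1$ and to $0$ on $|z|\ge2$, and take $g=\bar\partial\beta/z$. Then $H=\beta-zV$ is entire, $H(0)=1$, and

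$$\int|H|^2e^{-\Psi}(1+|z|^2)^{-3}\le C .\tag{C1}$$

Averaging $H(z)$ with $\overline{H(\bar z)}$ makes it real on the real axis and preserves these properties. By Eq. (C1) and the mean value inequality, $|H|\le C$ on $|z|\le1$. Hence $|H(z)-1|\le C|z|$ there.

Put $G_0(s)=e^{-Ts}H(T^{1/3}s)$. The mean value inequality on a disk of radius $r\le1$, together with Eq. (C1), gives

$$|G_0(s)|\le Cr^{-1}T(1+|s|)^3\exp\Big[T\max_{|s'-s|\le r}u(s')\Big].\tag{C2}$$

Choosing $r=1/T$ yields

$$|G_0(s)|\le CT^2(1+|s|)^3e^{T(\mathrm{Re}\,s)_-}.\tag{C3}$$

Fix a smooth probability density $w$ supported in $[0,1]$. For every $l$ it satisfies $|\hat w(s)|\le C_l(1+|s|)^{-l}e^{(\mathrm{Re}\,s)_-}$. Define

$$G(s)=G_0(s)\,\hat w(T^{2/3}s).$$

By Eq. (C3) and the Paley–Wiener theorem, $G=\hat\mu$ for a real smooth $\mu$ supported in $[0,T+T^{2/3}]$. Its mass is $G(0)=1$.

Given $\epsilon>0$, uniform continuity provides a fixed $r$ such that $u\le-\mathcal A+\epsilon$ within distance $r$ of $W_\varphi$. Equation (C2) and the decay of $\hat w$ then give

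$$\sup_{W_\varphi}|G|\le C_\epsilon T\,e^{-(\mathcal A-\epsilon)T}.$$

It remains to bound $\mu^-$. The function $G_1(s)=e^{-Ts}\hat w(T^{2/3}s)$ is the transform of a probability density $\mu_1$ on $[T,T+T^{2/3}]$. On the imaginary axis, use $|H(z)-1|\le C|z|$ for $|y|\le T^{-1/3}$. For larger $|y|$, use Eq. (C3) and the rapid decay of $\hat w$. The result is

$$\int|G(iy)-G_1(iy)|^2dy\le C\int T^{2/3}y^2\,|\hat w(iT^{2/3}y)|^2dy+O(T^{-2})\le CT^{-4/3}.$$

Plancherel's theorem and Cauchy–Schwarz give $\mu^-\le\|\mu-\mu_1\|_1\le CT^{-1/6}$. ∎

The weight $\mu_1$ represents a smoothed quench at the start of the protocol. The whole speed-up therefore comes from a correction whose total weight tends to zero.

## Appendix D: Proof of the sampling lemma

The function $X$ of Eq. (11) is entire, with $X(0)=h_0$ and

$$|X(s)|\le(1+|s|T)\,e^{T(\mathrm{Re}\,s)_-}.\tag{D1}$$

Let $W^T=W_\varphi\cap\{|s|\le T\}$ and $\epsilon=\max_{W^T}|X|$. We first bound $\epsilon$ from below, and for this we may assume $\epsilon<1$.

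The function $Y(s)=X(s)/[\sqrt2(1+sT)]$ satisfies $|Y|\le1$ in the right half-plane and $|Y|\le\epsilon$ on $W^T$. On the right half-disk of radius $T$, let $\omega_T(s)=(4/\pi)\,\mathrm{Re}\arctan(s/T)$. This harmonic function equals $0$ on the diameter and $1$ on the arc. On the half-disk with $W_\varphi$ removed, the maximum principle gives

$$\ln|Y|\le(\omega-\omega_T)\ln\epsilon .\tag{D2}$$

Now average $\ln|X|$ over a small circle $|s|=r$. Use Eq. (D1) on the left half. On the right half use Eqs. (D2) and (B1), together with $\omega_T\le Cr/T$. Since $\ln|X|$ is subharmonic,

$$\ln|h_0|\le\ln\big[\sqrt2(1+rT)\big]+\frac{rT}\pi+\frac r\pi\left[\frac1{\mathcal A}-C\Big(r^2+\frac1T\Big)\right]\ln\epsilon .$$

Taking $r=T^{-1/3}$ gives, uniformly in $h$,

$$\ln(1/\epsilon)\le\mathcal AT+O(T^{1/3}\ln T).\tag{D3}$$

Finally we pass to finitely many points. Choose $s_1,\dots,s_n\in W^T$ to maximize $\prod_{a<a'}|s_a-s_{a'}|$. These are Fekete points, and they do not depend on $h$. By maximality, their Lagrange basis polynomials have modulus at most $1$ on $W^T$.

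On $|s|=3T$, Eq. (D1) gives $|X|\le e^{6T^2}$. With $n=\lceil7T^2\rceil$, the Taylor polynomial of $X$ of degree $n-1$ therefore differs from $X$ by at most $e^{-T^2}$ on $|s|\le T$. Applying Lagrange's formula to this polynomial gives

$$\epsilon\le n\max_a|X(s_a)|+(n+1)e^{-T^2}.$$

Together with Eq. (D3), this proves the lemma. ∎
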